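# THE GAUSSIAN KERNEL IN THE PLANE: UNIVERSAL POSTERIORS AND THE PRICE OF NORM-BOUNDED INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does the statistical price of interpolation survive when the features are fixed in advance? In noiseless linear regression, exact fitting was recently shown to raise the minimax risk from $\Theta(1/n)$ to $\Theta(\log n/n)$, using specially designed features in growing dimension. We show that the Gaussian kernel pays this price with two-dimensional inputs. The cause is a universality theorem. For an absolute constant $\kappa>0$, every symmetric $M\times M$ matrix with spectrum in $[\varepsilon,\kappa]$ is exactly the posterior covariance at $M$ fixed collinear points, given $\mathrm{poly}(M/\varepsilon)$ suitably placed noiseless observations in the plane. This is impossible on the line. For unit-norm targets and arbitrary input laws on a disc of radius $R\ge1$ bandwidths, we deduce that norm-bounded interpolators have minimax risk $\Theta(\log(1+\min\{n,R\})/n)$, against $\Theta(1/n)$ for unrestricted estimators. The norm bound may grow as a small power of $\min\{n,R\}$, but it cannot be dropped. Finally, minimum-norm interpolation of a single Gaussian bump has risk $\Theta(\log n/n)$ under a smooth positive density that depends on $n$.

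## 1 INTRODUCTION

Anonymous (2026) proves that interpolation can be statistically costly even when the labels are exact. With bounded features and a bounded target, the best estimator has risk $\Theta(1/n)$, while the best interpolator has risk $\Theta(\log n/n)$ in sufficient dimension. The hard instance combines polynomially many orthogonal features with one feature that couples them all. One could hope that the feature maps used in practice exclude this arrangement, so that the logarithm can be removed for them. We test this hope on the Gaussian kernel, where an adversary controls only the input distribution and the target.

**Can a local kernel produce a global constraint?** Gaussian features at distant points are almost orthogonal, so no single observation couples many well-separated locations. However, an interpolator that has fitted one set of observations behaves on the rest according to the *posterior* kernel. We show that in the plane this kernel can be prescribed. Polynomially many background observations turn Gaussian interpolation into an exact copy of any given finite regression problem whose Gram matrix has spectrum in $[\varepsilon,\kappa]$.

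**How large is the resulting price?** The simulation carries the logarithmic lower bound over to the Gaussian kernel. A matching upper bound shows that the radius of the domain, measured in bandwidths, takes the place of the feature dimension. In particular, the full price is paid on the unit disc whenever the bandwidth shrinks polynomially with $n$.

Our contributions are:

1. **Universal posteriors (§3):** Every symmetric matrix $K$ with $\varepsilon I\preceq K\preceq\kappa I$ is a Gaussian posterior covariance in the plane. The identity is exact, and the conditioning set has polynomial size.
2. **A sharp bandwidth law (§4.1):** In each fixed input dimension $d\ge2$, the minimax risk of norm-bounded interpolation on a ball of radius $R\ge1$ is $\Theta(\log(1+\min\{n,R\})/n)$. It falls to $\Theta(1/n)$ if either interpolation or the norm bound is waived.
3. **Persistence under smooth sampling (§4.2):** For each large $n$, some positive $C^\infty$ density on the plane gives the minimum-norm interpolant risk $\Theta(\log n/n)$, although the target is one kernel function.

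## 2 Kernel model and interpolation

Logarithms are natural, $[N]=\{1,\dots,N\}$, and $c,C$ denote positive universal constants.

**Kernel and posterior.** Let $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^d$. Its reproducing kernel Hilbert space is $\mathcal H$, and norms of functions are taken in $\mathcal H$. For a finite set $Z$, the subspace $\mathcal H_Z=\{f\in\mathcal H:f|_Z=0\}$ has reproducing kernel

$$k_Z(x,x')=k(x,x')-k(x,Z)\,k(Z,Z)^{-1}k(Z,x').$$

This is the covariance of the associated Gaussian process after noiseless observation on $Z$. For any points $x_j$ and real coefficients $\lambda_j$,

$$\sum_{i,j}\lambda_i\lambda_jk_Z(x_i,x_j)=\sup_{f\in\mathcal H_Z,\ \|f\|\le1}\Big(\sum_j\lambda_jf(x_j)\Big)^2.\tag{2.1}$$

We write $p_j=(j,1)\in\mathbb R^2$ and regard the plane as a coordinate subspace when $d>2$.

**Observations and risk.** The inputs $x_1,\dots,x_n$ are i.i.d. from an unknown law $D$. The labels are $y_i=f^*(x_i)$, where $f^*$ is unknown and $\|f^*\|\le1$. The population risk is $F(f)=\frac12\mathbb E_{x\sim D}(f(x)-f^*(x))^2$.

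**Estimators.** An estimator is a measurable, possibly randomized rule with values in $\mathcal H$. Let $\mathcal R_{\rm free}(n,R)$ be the minimax expected risk over all targets and all laws supported in $\{\|x\|\le R\}$. Let $\mathcal R_{\rm int}(n,R;B)$ be the same quantity for estimators that almost surely fit every label and have norm at most $B$. By rescaling, radius $R$ is equivalent to the unit ball with bandwidth $1/R$.

The minimum-norm interpolant $\hat f_\infty$ has norm at most one. Its error $f^*-\hat f_\infty$ is the orthogonal projection of $f^*$ onto the functions vanishing at the sample inputs. It is also the limit of zero-initialized kernel gradient descent and fixed-dataset SGD with step size $1/4$ (Anonymous, 2026, Lemma C.9, applied in the span of the sample).

## 3 Universality of Gaussian posteriors

**Theorem 3.1 (Prescribed posterior covariance).** *Let $\kappa=1/40000$, $M\ge1$, and $0<\varepsilon\le\kappa$. For every symmetric $M\times M$ matrix $K$ with $\varepsilon I\preceq K\preceq\kappa I$, there is a finite set $Z\subset\mathbb R^2\setminus\{p_1,\dots,p_M\}$ such that*

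$$k_Z(p_i,p_j)=K_{ij}\qquad\text{for all }i,j\in[M].$$

*The set has at most $CM^{60}\varepsilon^{-5}$ points, all of norm at most $CM^{24}\varepsilon^{-2}$.*

For example, $p_1$ and $p_M$ can have posterior correlation $0.99$ while all other pairs are uncorrelated and all variances are of constant order.

**Corollary 3.2 (Exact simulation of linear regression).** *Let $d\ge2$. Suppose that the Gram matrix of $\varphi_1,\dots,\varphi_M\in\mathbb R^M$ satisfies the hypothesis of Theorem 3.1, and let $Z$ be the resulting set. There is a linear isometry $\iota:\mathbb R^M\to\mathcal H_Z$ such that*

$$(\iota w)(p_j)=\varphi_j^\top w,\qquad f(p_j)=\varphi_j^\top\iota^*f\qquad\text{for all }w\in\mathbb R^M,\ f\in\mathcal H_Z.$$

*Given zero labels on $Z$ and arbitrary labels on any subset of the $p_j$, the minimum-norm Gaussian interpolant is the image under $\iota$ of the minimum-norm linear interpolant.*

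**Remark 3.1 (Why the plane is universal).** The set $Z$ samples the two coordinate axes after each has been given a tiny, rapid ripple $g(t)=\theta\sin\Omega t$. To vanish on the curve $x_2=g(x_1)$, a function needs a factor $x_2-g(x_1)$, and this factor copies its spectrum to frequencies near $\Omega$. There the Gaussian norm is so steep that the copy is cheap below a threshold frequency and very expensive above it. The amplitude $\theta$ places the threshold just below $\pi$, which forces the alternating sum along each row and column of an integer grid to be nearly zero. Moving observations along the columns then writes arbitrary linear equations into the first row. Appendices A and B make this precise, and a fixed-point argument turns the approximate equations into an exact covariance.

**Remark 3.2 (What cannot be improved).** We have not optimized $\kappa$ or the exponents, but three features of the theorem are necessary.

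- *A constant spectral bound.* Every posterior covariance is dominated by $[k(p_i,p_j)]\preceq3I$.
- *Polynomially many points.* The covariance is a smooth function of $2|Z|$ coordinates, so almost every $K$ requires $|Z|\ge M(M+1)/4$.
- *Two dimensions.* On the line, $\det[k(s_i,t_j)]>0$ for increasing sequences $(s_i),(t_j)$ (Karlin, 1968). Writing $k_Z(s,t)$ as a ratio of determinants shows that, off $Z$, its sign is $\chi(s)\chi(t)$ with $\chi(s)=(-1)^{|\{z\in Z:z>s\}|}$. Hence $K_{12}K_{23}K_{31}>0$.

## 4 The statistical price for the Gaussian kernel

### 4.1 A sharp bandwidth law

**Theorem 4.1 (Price of norm-bounded interpolation).** *Let $d\ge2$, $n\ge1$, and $R\ge1$, and put $L=1+\min\{n,R\}$. Then $\mathcal R_{\rm free}(n,R)=\Theta(1/n)$, and for every $1\le B\le L^{1/20}$,*

$$c\,\frac{\log L}{n}\le\mathcal R_{\rm int}(n,R;B)\le9d\,\frac{\log L}{n}.$$

*The minimum-norm interpolant satisfies the upper bound.*

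**Remark 4.1 (Why the radius replaces the dimension).** A disc of radius $R$ has room to simulate $R^c$ orthogonal features and a constraint coupling them. Conversely, the squared coordinates of $k(\cdot,x)$ in the monomial basis form a product of Poisson laws, whose entropy is $O(d\log(1+R))$. A weighted matrix inequality converts this into a risk bound. Thus the price is bounded on every fixed ball, even though the features span an infinite-dimensional space.

The linear lower bound of Anonymous (2026) holds without restricting the output norm. For the Gaussian kernel some restriction is needed, because narrow spikes can repair the training residuals of a good estimator.

**Proposition 4.2 (The norm bound is necessary).** *For all $d,n\ge1$ and $R\ge1$, we have $\mathcal R_{\rm int}(n,R;\infty)=\Theta(1/n)$.*

### 4.2 Persistence under smooth sampling

The laws used for Theorem 4.1 are discrete. In the finite-dimensional example of Anonymous (2026, Theorem J.3), smoothing the law leaves only a temporary plateau, and the interpolating endpoint has zero risk. For the Gaussian kernel, the price can remain at the endpoint.

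**Theorem 4.3 (One bump under a smooth density).** *Let $f^*=k(\cdot,p_1)$. For every sufficiently large $n$, there is a strictly positive $C^\infty$ density on $\mathbb R^2$ under which*

$$\mathbb EF(\hat f_\infty)=\Theta(\log n/n).$$

Under the same density, one averaged pass of SGD with unit step has expected risk at most $1/(2n)$ (Appendix C.1). Training to convergence is therefore worse by a factor $\Omega(\log n)$.

## 5 Related work

**The price of interpolation.** The closest work is Anonymous (2026). We take from it the minimax question, the hidden-target instance with its occupancy calculation, and the general $O(\log n/n)$ upper bound. The underlying coupon-collector idea appears in Auer & Ortner (2007). Our additions are the simulation theorem, the resulting lower bounds for a fixed feature map, and the upper bound in terms of the radius.

**Kernel interpolation in fixed dimension.** Rakhlin & Zhai (2019) and Medvedev et al. (2024) study inconsistency of Laplace and Gaussian interpolation. Their effects come from fitting label noise. Here the labels are exact and the target lies in the unit ball of $\mathcal H$. Proposition 4.2 uses the familiar device of adding spikes to a smooth estimator, as in Haas et al. (2023).

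**Screening and analytic kernels.** Stein (2002; 2011) studies when nearby observations make distant ones irrelevant, and gives examples where they do not. Yarotsky (2013) shows that, for analytic covariances on the line, the posterior variance can tend to zero far from the data. Karvonen & Oates (2026) show that it can stay positive when the design lies in the zero set of a polynomial, by multiplying that polynomial by a Gaussian. Our test functions likewise contain a defining function of the design as a factor. We know of no earlier result that prescribes an entire posterior covariance matrix. The Gaussian-windowed contour integral in Appendix A is a standard tool for sampling series (Schmeisser & Stenger, 2007).

## 6 Discussion and conclusion

The worst-case logarithm in noiseless interpolation cannot be removed by assuming a Gaussian kernel and two-dimensional inputs. For the minimum-norm interpolant, a smooth positive density does not remove it either. A bound on the radius in bandwidths does help, and Theorem 4.1 determines by how much.

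These are worst-case statements in exact arithmetic. The hard laws depend on $n$, the ripple is exponentially small in a power of the instance size, and the smoothing in Theorem 4.3 is not quantitative. We do not determine the largest norm budget for which the price persists. The construction relies on faster-than-exponential spectral decay and does not apply to Matérn kernels.

## REFERENCES

Anonymous. Persistent overfitting: The statistical price of interpolation. Submission to ICLR 2027, 2026.

P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

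M. Medvedev, G. Vardi, and N. Srebro. Overfitting behaviour of Gaussian kernel ridgeless regression: Varying bandwidth or dimensionality. *NeurIPS*, 2024.

A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

G. Schmeisser and F. Stenger. Sinc approximation with a Gaussian multiplier. *Sampling Theory in Signal and Image Processing*, 6, 2007.

M. L. Stein. The screening effect in kriging. *Annals of Statistics*, 30, 2002.

M. L. Stein. When does the screening effect hold? *Annals of Statistics*, 39, 2011.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 56, 2013.

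---

**Proof guide.** Appendix A proves two estimates for a rippled line. Appendix B combines them to prove Theorem 3.1 and Corollary 3.2. Appendix C proves Theorem 4.1 and Proposition 4.2, and Appendix D proves Theorem 4.3.

## A TWO ESTIMATES FOR A RIPPLED LINE

On the line, with $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$, the Gaussian norm is

$$\|u\|^2=(2\pi)^{-3/2}\int|\hat u(\xi)|^2e^{\xi^2/2}\,d\xi\tag{A.1}$$

(Wendland, 2005, Theorem 10.12). The planar space is the Hilbert tensor product of two copies of this space. Applying Cauchy–Schwarz to the Fourier inversion formula shows that every planar $f\in\mathcal H$ extends to an entire function on $\mathbb C^2$, with

$$|f(z_1,z_2)|\le\|f\|\exp\big((\operatorname{Im}z_1)^2+(\operatorname{Im}z_2)^2\big).\tag{A.2}$$

Fix an integer $N\ge3$ and a frequency $\Omega\in2\pi\mathbb N$ with $\Omega\ge C_0N$, where $C_0\ge15$ is a sufficiently large universal constant. Set

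$$Y=\frac{\Omega+\pi}{2},\qquad X=\lceil\Omega^2\rceil+\frac12,\qquad\theta=\Big(\frac\Omega N\Big)^{3/2}e^{-Y^2},\qquad g(t)=\theta\sin\Omega t.$$

Then $\theta<1$, and $g$ vanishes at every integer. Let $\mathcal O=\{t\in\mathbb Z:|t|\le X\}\setminus[N]$. Divide $[-2\Omega^2,2\Omega^2)$ into $\lceil80\Omega^5\rceil$ equal half-open intervals, called *cells*.

### A.1 Zero-sum series are cheap to modulate

Put $s_j(t)=\sin(\pi t)/(\pi(t-j))$. This entire function equals $(-1)^j$ at $j$ and vanishes at the other integers. For $c=(c_0,\dots,c_N)\in\mathbb R^{N+1}$, define

$$\mathsf Ec=\sum_jc_js_j,\qquad\mathsf Gc=g\cdot\mathsf Ec.$$

When $c_0=0$, also define $\mathsf Dc=\sum_{j\ge1}c_j(e_j-e_0)/j$, where $e_j$ are the coordinate vectors.

**Lemma A.1.** *We have $\|\mathsf Ec\|\le8\|c\|$. If $\sum_jc_j=0$, then $\|\mathsf Gc\|\le\|c\|$. If $c_0=0$, then $\mathsf Dc$ has zero sum, $\|\mathsf Dc\|\le2\|c\|$, and $(\mathsf{ED}c)(t)=(\mathsf Ec)(t)/t$.*

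*Proof.* Let $u=\mathsf Ec$. Its transform is $\hat u(\xi)=\sum_jc_je^{ij(\pi-\xi)}$ on $[-\pi,\pi]$ and zero elsewhere. By (A.1) and Parseval's identity, $\|u\|^2\le(2\pi)^{-1/2}e^{\pi^2/2}\|c\|^2\le64\|c\|^2$.

If $c$ has zero sum, subtracting one from each exponential gives $|\hat u(\xi)|\le(\pi-\xi)N^{3/2}\|c\|$. The transform of $gu$ consists of two disjoint translates of $\hat u$, which contribute equally to (A.1). Hence

$$\|gu\|^2\le\frac{\theta^2}{2}\int_{-\pi}^{\pi}|\hat u(\xi)|^2e^{(\Omega+\xi)^2/2}\,d\xi.$$

For $s=\pi-\xi\in[0,2\pi]$, we have $(\Omega+\xi)^2/2\le2Y^2-\Omega s$. Therefore

$$\|gu\|^2\le\frac{\Omega^3\|c\|^2}{2}\int_0^\infty s^2e^{-\Omega s}\,ds=\|c\|^2.$$

The last claims follow from $s_j(t)/t=(s_j(t)-s_0(t))/j$ and $\|\mathsf Dc\|^2\le(1+\pi^2/6)\|c\|^2$. ∎

### A.2 Vanishing on the ripple forces a summation rule

**Lemma A.2.** *Let $f\in\mathcal H$ be a function on the plane with $\|f\|\le1$. Suppose that every cell contains a point $t$ with $f(t,g(t))=0$. Fix $y\in[N]$ and put $u=f(\cdot,y)$. Let $r$ be a rational function such that $ru$ is entire and $|r|\le\Lambda$ on $[N]\cup\{z\in\mathbb C:|z|\ge\Omega/5\}$. Then*

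$$\Big|\sum_{t=1}^N(-1)^tr(t)u(t)\Big|\le\Lambda\eta+\sum_{t\in\mathcal O}|(ru)(t)|,\qquad\eta:=C_1N^{5/2}\Omega^{-1/2},$$

*where $C_1$ is universal. The same holds with the two coordinates exchanged.*

*Proof.* **Complex intersections.** The solutions of $g(\zeta)=y$ are

$$\zeta=\frac{\pi/2+2\pi m}{\Omega}\pm ib,\qquad m\in\mathbb Z,\qquad\cosh(\Omega b)=y/\theta.$$

Here $\Omega b=Y^2+O(\log\Omega)$. With $\rho=b+1/\Omega$, we thus have $\Omega/5\le b<\rho\le\Omega/2$. We claim that

$$|u(\zeta)|\le1\quad\text{at each such }\zeta\text{ with }|\operatorname{Re}\zeta|\le X.\tag{A.3}$$

Let $\psi(z)=f(z,g(z))$, so that $u(\zeta)=\psi(\zeta)$. Consider the disc of radius $\rho$ centered at $x_0=\operatorname{Re}\zeta$. On it, $|g|\le\theta\cosh(\Omega b+1)\le eN$. Thus (A.2) gives $|\psi|\le\exp(\rho^2+e^2N^2)\le e^{\Omega^2}$.

The interval $[x_0-\Omega/10,x_0+\Omega/10]$ contains at least $2\Omega^4$ whole cells. So $\psi$ has at least that many distinct zeros $x_0+\alpha\rho$ with $\alpha\in[-1/2,1/2]$. Put $\beta=b/\rho$, so that $1-\beta^2\ge1/(\Omega\rho)\ge2/\Omega^2$. At $\zeta$, the Blaschke factor of each zero has squared modulus

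$$\frac{\alpha^2+\beta^2}{1+\alpha^2\beta^2}=1-\frac{(1-\alpha^2)(1-\beta^2)}{1+\alpha^2\beta^2}\le1-\frac35\cdot\frac2{\Omega^2}\le e^{-1/\Omega^2}.$$

Dividing $\psi$ by these factors and applying the maximum principle gives $|\psi(\zeta)|\le e^{\Omega^2}e^{-\Omega^2}$. This proves (A.3).

**The contour.** Integrate

$$\Psi(z)=\frac{\pi\,r(z)u(z)\,e^{-z^2/\Omega^2}}{\sin(\pi z)\,(1-g(z)/y)}$$

around the rectangle $|\operatorname{Re}z|\le X$, $|\operatorname{Im}z|\le Y$. Throughout the rectangle, $|u|\le e^{Y^2}$ and $|e^{-z^2/\Omega^2}|\le e^{1-(\operatorname{Re}z)^2/\Omega^2}$. On its boundary and at the points $\zeta$, we have $|r|\le\Lambda$.

On the vertical sides, $|\sin\pi z|\ge1$. Since $\Omega X\in\pi\mathbb Z$, the value $g(z)$ is purely imaginary there, so $|1-g/y|\ge1$. These sides contribute $O(\Lambda\Omega e^{Y^2-\Omega^2})=O(\Lambda\Omega e^{-\Omega^2/2})$.

On the horizontal sides, $|\sin\pi z|\ge e^{\pi Y}/4$ and $|g|\ge\theta e^{\Omega Y}/4\ge2N$. Hence $|1-g/y|\ge\theta e^{\Omega Y}/(8N)$. Because $(\Omega+\pi)Y=2Y^2$, the large exponentials cancel:

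$$|\Psi(z)|\le32\pi e\,\Lambda N\,(N/\Omega)^{3/2}\,e^{-(\operatorname{Re}z)^2/\Omega^2}.$$

These sides contribute $O(\Lambda N^{5/2}\Omega^{-1/2})$.

**The residues.** The rectangle contains $O(\Omega^3)$ points $\zeta$. At each one, $|g'(\zeta)/y|=\Omega\tanh(\Omega b)\ge1$ and $|\sin\pi\zeta|\ge e^{\pi\Omega/5}/4$. By (A.3), their residues total $O(\Lambda\Omega^3e^{-\pi\Omega/5})$. The only other possible poles are the integers, where $g=0$. The residue theorem now gives

$$\Big|\sum_{t\in\mathbb Z,\,|t|\le X}(-1)^t(ru)(t)\,e^{-t^2/\Omega^2}\Big|=O(\Lambda N^{5/2}\Omega^{-1/2}).$$

Replacing the Gaussian weights by one for $t\in[N]$ changes the sum by at most $\Lambda N^3/\Omega^2\le\Lambda N^{5/2}\Omega^{-1/2}$. Moving the terms in $\mathcal O$ to the right proves the lemma. ∎

## B PRESCRIBING THE POSTERIOR COVARIANCE

Put $N=2M+1$. Let $\Omega$ be the least multiple of $2\pi$ that is at least $\max\{C_0N,\ 32C_1^2N^{12}/\varepsilon\}$.

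### B.1 A continuous family of designs

Let $\mathcal Q$ be the set of symmetric $M\times M$ matrices with $0\preceq Q\preceq I$. For $Q\in\mathcal Q$, form the $M\times N$ matrix $A=[\,I\ \ Q\ \ 0\,]$, whose entries lie in $[-1,1]$. Define an $N\times N$ matrix $a$ by

$$a_{1j}=-1,\qquad a_{1+l,j}=\frac{2+A_{lj}}{4M},\qquad a_{1+M+l,j}=\frac{2-A_{lj}}{4M}\qquad(l\in[M]).$$

For $i\ge2$ we have $1/(4M)\le a_{ij}\le3/(4M)$. Each column has sum zero and squared norm at most two. Put

$$\tau_j(t)=\sum_{i=2}^N\frac{(i-1)a_{ij}}{t-i},\qquad\text{so that}\qquad\sum_{i=1}^Na_{ij}s_i(t)=\frac{\sin\pi t}{\pi}\cdot\frac{\tau_j(t)}{t-1}.\tag{B.1}$$

The function $\tau_j$ decreases strictly from $+\infty$ to $-\infty$ on each interval $(i,i+1)$ with $2\le i<N$. Its numerator has degree $N-2$. It therefore has one simple zero in each of these intervals and no other complex zeros. The zeros depend continuously on $Q$.

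The design $Z(Q)$ consists of three groups:

1. the points $(t,g(t))$ and $(g(t),t)$, for each cell midpoint $t$;
2. the points $(t,j)$ and $(j,t)$, for $t\in\mathcal O$ and $j\in[N]$;
3. the points $(j,t)$ with $j\in[N]$ and $\tau_j(t)=0$.

It has $O(\Omega^5)$ points, all of norm $O(\Omega^2)$, and it contains none of $p_1,\dots,p_N$. This gives the bounds stated in Theorem 3.1. Only the third group moves with $Q$, and its points never meet one another or the first two groups. Hence

$$\Sigma(Q)=\big[(-1)^{i+j}k_{Z(Q)}(p_i,p_j)\big]_{i,j\in[M]}$$

is continuous on $\mathcal Q$.

### B.2 Two boundary conditions

**Lemma B.1.** *Let $Q\in\mathcal Q$, and let $\lambda\in\mathbb R^M$ be a unit vector.*

*(i) If $Q\lambda=0$, then $\lambda^\top\Sigma(Q)\lambda\le\varepsilon$.*

*(ii) If $Q\lambda=\lambda$, then $\lambda^\top\Sigma(Q)\lambda\ge\kappa$.*

*Proof of (i).* Take $f\in\mathcal H_{Z(Q)}$ with $\|f\|\le1$, and set $v_j=(-1)^jf(j,1)$ for $j\in[N]$. Fix $l\in\{2,\dots,N\}$. Lemma A.2 on row $l$, with $r=1$, gives

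$$\Big|\sum_{j=1}^N(-1)^jf(j,l)\Big|\le\eta.\tag{B.2}$$

Next apply the lemma on column $j$, with $u=f(j,\cdot)$ and $r(z)=1/((z-l)\tau_j(z))$. The poles of $r$ are the simple zeros of $\tau_j$. Since $u$ vanishes there, $ru$ is entire. It also vanishes on $\mathcal O$. Using $\tau_j(1)=-1$, we obtain

$$r(1)=\frac1{l-1},\qquad r(l)=\frac1{(l-1)a_{lj}},\qquad r(i)=0\ \text{ for }i\in[N]\setminus\{1,l\}.$$

For $|z|\ge\Omega/5\ge3N$, every ratio $(z-l)/(z-i)$ has real part at least $1/2$. As $\sum_{i\ge2}(i-1)a_{ij}\ge1$, this gives $|r(z)|\le2$. We may thus take $\Lambda=2N$. Multiplying the conclusion of the lemma by $(l-1)a_{lj}\le3/2$ yields

$$|(-1)^lf(j,l)-a_{lj}f(j,1)|\le3N\eta.$$

Sum these relations with signs $(-1)^j$ and use (B.2). The result is $|(av)_l|\le4N^2\eta$ for every $l\ge2$.

For $l\in[M]$, we have $(Av)_l=2M\big((av)_{1+l}-(av)_{1+M+l}\big)$. Hence $|(Av)_l|\le8N^3\eta$, and $\|Av\|^2\le32N^7\eta^2\le\varepsilon$. If $Q\lambda=0$, then $\sum_{j\le M}\lambda_jv_j=\lambda^\top Av$. The claim follows from (2.1).

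*Proof of (ii).* Put $v=(\lambda,-\lambda,0)\in\mathbb R^N$. Then $Av=0$ and $\sum_jv_j=0$, so $av=0$. The array $c_{ji}=a_{ij}v_j$ therefore has zero row and column sums, and its Frobenius norm is at most two. Define

$$h(x_1,x_2)=\sum_{i,j\in[N]}c_{ji}\,s_j(x_1)s_i(x_2),\qquad f=\frac{h}{x_1x_2}\,\big(x_2-g(x_1)\big)\big(x_1-g(x_2)\big).$$

The quotient is entire because $s_j(0)=0$ for $j\ge1$.

The function $f$ vanishes on both rippled axes. These contain the first group of $Z(Q)$ and the points $(0,j)$ and $(j,0)$. At the remaining points of the second group, $h=0$. On the third group, $h=0$ by (B.1). Thus $f$ vanishes on $Z(Q)$. Since $g$ vanishes at integers, we also have $f(j,1)=h(j,1)=(-1)^jv_j$.

Let $V$ be the space of zero-sum vectors supported on $[N]$. Then $c\in V\otimes V$, and expanding the product gives

$$f=\big(\mathsf E\otimes\mathsf E-\mathsf G\otimes\mathsf{ED}-\mathsf{ED}\otimes\mathsf G+\mathsf{GD}\otimes\mathsf{GD}\big)c.$$

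By Lemma A.1, the operators $\mathsf E,\mathsf G,\mathsf{ED},\mathsf{GD}$ have norms at most $8,1,16,2$ on $V$. Hence $f\in\mathcal H$ and $\|f\|\le(64+16+16+4)\cdot2=200$. Finally, $\sum_{j\le M}\lambda_j(-1)^jf(p_j)=1$, so (2.1) gives $\lambda^\top\Sigma(Q)\lambda\ge200^{-2}=\kappa$. ∎

### B.3 The fixed point

*Proof of Theorem 3.1.* The matrix $\widetilde K=[(-1)^{i+j}K_{ij}]$ has the same spectrum as $K$. Let $\Pi$ clip the eigenvalues of a symmetric matrix to $[0,1]$. The map

$$Q\mapsto\Pi\big(Q+\widetilde K-\Sigma(Q)\big)$$

is a continuous self-map of the compact convex set $\mathcal Q$. By Brouwer's theorem it has a fixed point $Q$. Write $W=Q+\widetilde K-\Sigma(Q)$, so that $Q=\Pi(W)$. Let $\lambda$ be a unit eigenvector of $W$ with eigenvalue $\mu$.

If $\mu>1$, then $Q\lambda=\lambda$ and $\lambda^\top\Sigma(Q)\lambda<\lambda^\top\widetilde K\lambda\le\kappa$. If $\mu<0$, then $Q\lambda=0$ and $\lambda^\top\Sigma(Q)\lambda>\lambda^\top\widetilde K\lambda\ge\varepsilon$. Both cases contradict Lemma B.1. So no eigenvalue is clipped, $W=Q$, and $\Sigma(Q)=\widetilde K$. Take $Z=Z(Q)$. ∎

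*Proof of Corollary 3.2.* The basis $(\varphi_j)$ and the functions $k_Z(\cdot,p_j)$ have the same Gram matrix. Thus $\iota\varphi_j=k_Z(\cdot,p_j)$ defines an isometry, and both identities follow from the reproducing property. The orthogonal projection $\iota\iota^*$ of $\mathcal H_Z$ preserves all values at the $p_j$. Hence the minimum-norm interpolant lies in the range of $\iota$, which gives the last claim. ∎

## C MINIMAX RISKS

### C.1 Unrestricted estimators and unrestricted norms

Set $f_1=0$ and $f_{t+1}=f_t+(y_t-f_t(x_t))k(\cdot,x_t)$. Then

$$\|f_{t+1}-f^*\|^2=\|f_t-f^*\|^2-(y_t-f_t(x_t))^2.$$

Since $x_t$ is independent of $f_t$, telescoping and convexity give $\mathbb EF(\bar f)\le1/(2n)$ for $\bar f=n^{-1}\sum_{t\le n}f_t$. Also $|\bar f-f^*|\le1$ pointwise.

For the lower bound, give a unit vector $x_0$ probability $1/(n+1)$ and put the remaining mass at the origin. By (2.1), some unit-norm $f$ has $f(0)=0$ and $f(x_0)^2=1-e^{-1}$. With probability at least $e^{-1}$, the sample misses $x_0$ and cannot distinguish the targets $\pm f$. Every estimator therefore has worst-case risk at least $c/n$.

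*Proof of Proposition 4.2.* Only the upper bound remains. Let $\Delta$ be the least positive distance between sample inputs, with $\Delta=1$ if they all coincide. Using tent functions, form a continuous $h_0$ with $|h_0|\le1$ that equals $y_i-\bar f(x_i)$ at each $x_i$ and vanishes at distance $\Delta/2$ or more from the sample.

The space $\mathcal H$ is uniformly dense in the continuous functions on the ball (Steinwart & Christmann, 2008, Chapter 4). Run through a fixed dense sequence in $\mathcal H$, and add to each element the minimum-norm interpolant of its discrepancy from $h_0$ on the sample. The correction tends to zero with the discrepancy. So there is a first corrected element $h$ within $1/n$ of $h_0$ on the ball. Output the interpolant $\bar f+h$.

At a fresh input $x$ that equals a sample input, the error is zero. If $x$ is at distance at least $\Delta/2$ from the sample, the error is at most $|\bar f(x)-f^*(x)|+1/n$. In the remaining case, the error is at most three, and the fresh index belongs to every pair attaining the least positive distance among all $n+1$ inputs. At most two indices have this property, so by exchangeability this case has probability at most $2/(n+1)$. The expected risk is $O(1/n)$. ∎

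### C.2 Upper bound for the minimum-norm interpolant

Let $\phi_1,\dots,\phi_n$ be i.i.d. copies of a vector $\phi\in\ell_2$ with $\|\phi\|\le1$. Put

$$H=\mathbb E\,\phi\phi^\top,\qquad H_S=\frac1n\sum_i\phi_i\phi_i^\top,\qquad\Gamma=\sup_{\|w\|\le1}w^\top(H-2H_S)w.$$

If we keep only finitely many coordinates and let their number grow, the corresponding values of $\Gamma$ increase to the full value. Dimension-free bounds on $\mathbb E\Gamma$ therefore extend from finite dimension by monotone convergence. In particular, Theorem D.1 of Anonymous (2026), which bounds $\mathbb E\Gamma$ by $9\log(1+2n\operatorname{tr}H)/n$, gives

$$\mathbb E\Gamma\le9\log(1+2n)/n.\tag{C.1}$$

**Lemma C.1 (Weighted covariance comparison).** *Suppose that $b_\alpha\ge1$, $\sum_\alpha e^{-b_\alpha}\le1$, and $\sum_\alpha b_\alpha\phi_\alpha^2\le\Lambda$ almost surely. Then $\mathbb E\Gamma\le4\Lambda/n$.*

*Proof.* We may assume finite dimension. Let $W=\operatorname{diag}(b_\alpha)$ and $P_i=\Lambda^{-1}W^{1/2}\phi_i\phi_i^\top W^{1/2}$. Since $0\preceq P_i\preceq I$, we have $\log\mathbb Ee^{-P_i}\preceq\mathbb Ee^{-P_i}-I\preceq-\frac12\mathbb EP_i$.

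For a fixed symmetric $A$ and a random symmetric $P$, Tropp (2012, Corollary 3.3) gives $\mathbb E\operatorname{tr}e^{A+P}\le\operatorname{tr}\exp(A+\log\mathbb Ee^P)$. Applying this $n$ times,

$$\mathbb E\operatorname{tr}\exp\Big(\frac n2\mathbb EP_1-\sum_iP_i-W\Big)\le\operatorname{tr}e^{-W}\le1.$$

Let $\nu$ be the positive part of the largest eigenvalue of the exponent. Then $\mathbb P(\nu>t)\le e^{-t}$, so $\mathbb E\nu\le1$. Since $W\succeq I$, we have $\frac n2\mathbb EP_1-\sum_iP_i\preceq(1+\nu)W$. Conjugating by $W^{-1/2}$ gives $\Gamma\le2\Lambda(1+\nu)/n$. ∎

The functions $\phi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb Z_{\ge0}^d$, form an orthonormal basis of $\mathcal H$ (Steinwart & Christmann, 2008, Chapter 4). They are therefore the coordinates of $k(\cdot,x)$. Their squares are the joint probabilities of $d$ independent Poisson variables, each with mean at most $R^2$.

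Take $b_\alpha=2\sum_l\log(2+\alpha_l)\ge1$. Then $\sum_\alpha e^{-b_\alpha}=(\pi^2/6-1)^d\le1$, and Jensen's inequality permits $\Lambda=2d\log(2+R^2)$. The error $f^*-\hat f_\infty$ has norm at most one and vanishes on the sample, so $F(\hat f_\infty)\le\Gamma/2$. Together with (C.1), this gives

$$\mathbb EF(\hat f_\infty)\le\frac1n\min\Big\{\frac92\log(1+2n),\ 4d\log(2+R^2)\Big\}\le\frac{9d\log L}{n}.$$

### C.3 Lower bound for norm-bounded interpolators

We run the hidden-target argument of Anonymous (2026, Appendix L.4) inside the simulation. The following occupancy estimate is also used in Appendix D.

**Lemma C.2.** *Let $n$ be sufficiently large, $2\le\ell\le\sqrt n$, and $1\le q\le n^{0.9}$. Consider $\ell$ rare sets and $q$ common sets, all disjoint. Give each rare set probability $p=1-\ell^{-1/n}$, and divide the remaining mass equally among the common sets. Then $p\ge(\log\ell)/(2n)$. With probability at least $1/3$, a sample of size $n$ meets every common set and misses between one and eight rare sets.*

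*Proof.* We have $(\log\ell)/(2n)\le p\le(\log\ell)/n$, so $\ell p\le1/2$. The number $T$ of missed rare sets satisfies $\mathbb ET=1$ and $\mathbb ET^2\le1+\ell^2(1-2p)^n\le2$. Hence $\mathbb P(T\ge1)\ge1/2$ and $\mathbb P(T\ge9)\le1/9$. Some common set is missed with probability at most $qe^{-n/(2q)}\le1/18$. ∎

*Proof of the lower bound in Theorem 4.1.* For bounded $L$, use Appendix C.1. Otherwise set $m=\lfloor L^{1/200}\rfloor$, $\delta=1/(2B\sqrt m)$, and $\gamma=\sqrt{\kappa/3}$. In $\mathbb R^{m+1}$, take

$$\varphi_j=\gamma e_j\quad(j\in[m]),\qquad\varphi_{m+1}=\gamma\Big(m^{-1/2}\sum_{j\le m}e_j+\delta e_{m+1}\Big).$$

After division by $\gamma^2$, their Gram matrix has $m-1$ eigenvalues equal to one. The other two have product $\delta^2$ and sum $2+\delta^2\le3$. Corollary 3.2 therefore applies with $\varepsilon=\kappa\delta^2/9$.

The resulting set $Z$ has $O(m^{65}B^{10})=O(L^{0.825})$ points. These points and the $p_j$ have norm $O(m^{26}B^4)=O(L^{0.33})$. For large $L$, they all lie in the ball of radius $R$, and $|Z|+1\le n^{0.9}$.

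For $J\in[m]$, let the target be $f_J=\iota e_J$, which has norm one. Let the input law be that of Lemma C.2, with rare points $\{p_j:j\in[m]\setminus\{J\}\}$ and common points $Z\cup\{p_{m+1}\}$. The label at $p_{m+1}$ is $\gamma/\sqrt m$, and every other observable label is zero.

Draw $J$ uniformly, and let $U$ be the set of $j\in[m]$ for which $p_j$ is not observed. The labeled sample has the same likelihood for every $J\in U$ and zero likelihood otherwise. Given the sample and the estimator's randomness, $J$ is thus uniform on $U$. With probability at least $1/3$, all common points are observed and $2\le|U|\le9$.

On this event, the output $\hat f$ belongs to $\mathcal H_Z$, and $w=\iota^*\hat f$ has norm at most $B$. Interpolation gives $w_j=0$ for $j\in[m]\setminus U$, and

$$\sum_{j\in U}w_j=1-\delta\sqrt m\,w_{m+1}\ge\frac12.$$

By Cauchy–Schwarz, the conditional expected risk is at least

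$$\frac{p\gamma^2}{2}\Big(1-\frac1{|U|}\Big)\sum_{j\in U}w_j^2\ge\frac{p\gamma^2}{144}.$$

Some fixed $J$ therefore has expected risk at least $p\gamma^2/432\ge c\log L/n$. ∎

## D A SMOOTH DENSITY WITH A COSTLY ENDPOINT

*Proof of Theorem 4.3.* The upper bound follows from (C.1), which holds for every input law.

**A law without atoms.** Let $N=\lfloor n^{1/40}\rfloor$, and let $\Omega$ be the least multiple of $2\pi$ above $N^6$. Then $\eta=O(N^{-1/2})$ tends to zero. For $t\in\mathcal O\cup\{2,\dots,N\}$, define the segment $I_t=\{t\}\times[1,1+\Omega^{-3}]$.

Apply Lemma C.2 with rare sets $I_2,\dots,I_N$. The common sets are the segments $I_t$ with $t\in\mathcal O$ and the arcs of the graph of $g$ over the cells. There are $O(\Omega^5)=O(n^{3/4})$ of them. Distribute the mass of each set uniformly along it.

With probability at least $1/3$, all common sets are hit, and the set $U$ of indices of missed rare segments satisfies $1\le|U|\le8$. We work on this event. Let $S$ be the set of sample inputs. The error is $h=f^*-\hat f_\infty=k_S(\cdot,p_1)$, and $\|h\|\le1$.

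**The error is large at $p_1$.** For $j\in U$, consider

$$f(x_1,x_2)=(s_1-s_j)(x_1)\,\frac{s_1(x_2)}{x_2}\,\big(x_2-g(x_1)\big).$$

This function vanishes on the graph of $g$ and on every segment except $I_j$, so it vanishes on $S$. It satisfies $f(p_1)=1$. By Lemma A.1, $\|f\|\le\sqrt2\,(64+16)\le200$. Equation (2.1) gives $h(p_1)=k_S(p_1,p_1)\ge\kappa$.

**The error reaches a missed segment.** The function $h$ is 1-Lipschitz, because $\|k(\cdot,x)-k(\cdot,x')\|\le\|x-x'\|$. Hence $|h(t,1)|\le\Omega^{-3}$ whenever $I_t$ is hit. Lemma A.2 with $y=1$ and $r=1$ yields

$$\Big|-h(p_1)+\sum_{j\in U}(-1)^jh(p_j)\Big|\le\eta+(2X+1)\Omega^{-3}=o(1).$$

For large $n$, some $j\in U$ therefore has $|h(p_j)|\ge\kappa/9$, and $|h|\ge\kappa/10$ throughout $I_j$. The expected risk is at least $p\kappa^2/600\ge c\log n/n$.

**Smoothing.** Add independent $\mathcal N(0,\sigma^2I)$ noise to every training and test input, and label the new inputs by $f^*$. The resulting law has a strictly positive $C^\infty$ density. The unperturbed training inputs are almost surely distinct. At such configurations, $k_S(x,p_1)$ is continuous in all inputs, and its absolute value never exceeds one. By dominated convergence, the expected risk tends to its unperturbed value as $\sigma\to0$ with $n$ fixed. A sufficiently small $\sigma>0$ retains half of the lower bound. ∎
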